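\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem*}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Area}{Area}
\DeclareMathOperator{\dist}{dist}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\F{{\mathbb F}}
\def\T{{\mathbb T}}
\def\Ex{{\mathbb E}}
\def\J{{\mathcal J}}
\def\X{{\mathcal X}}
\def\smin{\sigma_{\min}}

\title{An area bound for the distance to singularity and the nearest $\Omega$-admissible matrix pair problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\Omega$-admissible matrix pair is regular by definition. We ask how much of this regularity is left in a good $\Omega$-admissible approximation of a given pair. We first prove a bound for every $n\times n$ pair with $\|E\|,\|A\|\le1$: its Frobenius distance to the complex singular pairs is at most $\sqrt{\Area(G)/\pi}+O(n^{-1/2})$, where $G$ is the set of points $|z|\le 2n$ with $\smin(zE-A)>n^{-7}$. The constant $\pi$ is sharp. We then consider bounded sequences of pairs whose resolvents stay bounded off a closed set of zero area with connected complement, and which have a fixed fraction of their eigenvalues away from $\Omega\cup\{\infty\}$, where $\Omega$ is a nonempty LMI region. Normality is not assumed. For such pairs, all $\Omega$-admissible approximations with bounded spectral norms and squared error $o(n/\log n)$ are asymptotically singular. Hence, over $\C$, the distance to $\Omega$-admissibility equals the distance to singularity up to $o(1)$. Over $\R$, it lies asymptotically between the complex and the real distance to singularity.
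\end{abstract}

\section{Introduction}

We consider descriptor systems $E\dot x(t)=Ax(t)+f(t)$ with $E,A\in\F^{n,n}$, where $\F$ is $\R$ or $\C$. The pair $(E,A)$ is \emph{singular} if $\det(zE-A)$ vanishes identically, and \emph{regular} otherwise. A regular pair has $n$ eigenvalues on the Riemann sphere $\hat\C$. It is \emph{impulse-free} if exactly $\operatorname{rank}E$ of them are finite.

\begin{definition}[\cite{AGS}]
A pair is \emph{$\Omega$-admissible} if it is regular and impulse-free and has no finite eigenvalue outside $\Omega$.
\end{definition}

Throughout, $\Omega$ is a nonempty LMI region, that is, a region described by a linear matrix inequality. Such a region is convex and symmetric about the real axis, so it contains a real point. We denote by $d^\F_\Omega(E,A)$ and $d^\F_s(E,A)$ the Frobenius distances from $(E,A)$ to the $\Omega$-admissible pairs and to the singular pairs over $\F$. The superscript is omitted when $\F=\C$.

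Aggarwal, Gillis and Sharma~\cite{AGS} compute upper bounds for $d^\R_\Omega$ through a dissipative Hamiltonian (DH) parametrization, extending~\cite{GMS}. They compare these with the Riemannian method of Noferini and Nyman~\cite{NN}, which works over $\C$. Their Tables~2 and~3 contain a coincidence. For three Grcar pairs, the best relative errors for the left half-plane and for the unit disk agree in all printed digits: $23.40\%$, $14.49\%$ and $18.46\%$. The first of these numbers is the relative distance to singularity; see Example~\ref{ex:grcar}. This suggests the following question.

\begin{problem*}
When must a good $\Omega$-admissible approximation $(\tilde E,\tilde A)$ of a pair $(E,A)$ be close to a singular pair? In that case, does $d_\Omega(E,A)$ depend on $\Omega$ at all?
\end{problem*}

The question matters for the use of such approximations. If $d_s(\tilde E,\tilde A)$ is small, then a small error in the data can destroy the unique solvability of the repaired system.

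Our answer has two parts. The first is an inequality for arbitrary pairs (Theorem~\ref{thm:area}): if $\|E\|,\|A\|\le1$, then
\begin{equation}\label{eq:main}
d_s(E,A)\le\sqrt{\frac{\Area(G)}{\pi}}+\frac{C}{\sqrt n},
\qquad
G=\{z\in\C:\ |z|\le2n,\ \smin(zE-A)>n^{-7}\},
\end{equation}
where $C$ is an absolute constant. Thus a pair whose pseudospectrum misses only a small area is close to a singular pair, whatever the shape of the missed set.

The second part concerns bounded sequences of pairs whose resolvents stay bounded off a closed set of zero area. Under a condition on the eigenvalue distribution, all admissible approximations with bounded spectral norms and squared error $o(n/\log n)$ are asymptotically singular, and $d_s-d_\Omega\to0$ (Theorem~\ref{thm:near}). The condition holds if the set has connected complement and a fixed fraction of the eigenvalues stays away from $\Omega\cup\{\infty\}$ (Corollary~\ref{cor:conn}). For well-conditioned pairs with eigenvalues on a segment we also obtain a rate (Theorem~\ref{thm:rate}).

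These results relate to earlier work as follows; see~\cite{NP} for a recent survey of nearness problems.
\begin{itemize}
\item The methods of~\cite{AGS,GMS,NN} are local optimization methods and give upper bounds for the distance. We obtain lower bounds that asymptotically match the upper bound $d_s$.
\item Byers, He and Mehrmann~\cite{BHM} bound $d_s$ from below by $\max_z\smin(zE-A)/\sqrt{1+|z|^2}$, and from above by the distance to a common null vector. Formulas for structured distances of DH pairs are given in~\cite{MMW}, and a recent algorithm in~\cite{DDDG}. We know of no earlier upper bound for $d_s$ by an area.
\item The area enters through the Berger--Shaw theorem~\cite{BS}. The link between that theorem and subspaces that are almost invariant in the Hilbert--Schmidt norm is due to Voiculescu~\cite{Voi}. Our pairs have no hyponormal structure. We apply the theorem to an auxiliary function space, and we return to the pair by volume sampling~\cite{DRVW,DM}.
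\item Regularized perturbation determinants, which we use in Section~\ref{sec:adm}, are a standard tool for counting eigenvalues~\cite{DHK}.
\end{itemize}

Section~\ref{sec:prelim} collects facts on singular pairs and the tools for the proof of~\eqref{eq:main}, which is given in Section~\ref{sec:area}. Section~\ref{sec:adm} applies it to $\Omega$-admissible pairs. Section~\ref{sec:ex} contains examples, including some that show the role of the assumptions.

\paragraph{Notation}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. For a pair $P=(E,A)$, we set $\|P\|_F^2=\|E\|_F^2+\|A\|_F^2$. The pseudoinverse of $X$ is $X^+$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. The $n\times n$ nilpotent upper shift is $N_n$, and $S_n$ is the cyclic shift obtained from it by putting a $1$ in position $(n,1)$. The letters $C$ and $c$ denote positive constants that may change from line to line. In Section~\ref{sec:area} they are absolute.

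\section{Preliminaries}\label{sec:prelim}

\subsection{Singular pairs}

By the Kronecker form, a pair over $\F$ is singular if and only if there are subspaces $V,W\subseteq\F^n$ with
\begin{equation}\label{eq:shrunk}
EV+AV\subseteq W,\qquad \dim W<\dim V.
\end{equation}
Let $\sigma(P)$ be the square root of the smallest eigenvalue of $E^*E+A^*A$, and let $y$ be a corresponding unit eigenvector. Multiplying $E$ and $A$ on the right by $I-yy^*$ gives
\begin{equation}\label{eq:sigma}
d^\F_s(P)\le\sigma(P)\le\|P\|_F/\sqrt n .
\end{equation}

The next lemma says that every singular pair is a limit of admissible pairs. For the closure of the set of complex $\Omega$-stable pairs, see~\cite{NN}. We include a proof that also covers real pairs and impulse-freeness.

\begin{lemma}\label{lem:closure}
For every pair $P$ over $\F$, we have $d^\F_\Omega(P)\le d_s^\F(P)$.
\end{lemma}
\begin{proof}
Take a singular pair, and enlarge $W$ in~\eqref{eq:shrunk} so that $k:=\dim W=\dim V-1$. In suitable bases its pencil is
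\[
\begin{bmatrix}P_1(z)&*\\0&P_2(z)\end{bmatrix},
\]
where $P_1$ is $k\times(k+1)$, $P_2$ is $(l+1)\times l$, and $k+l+1=n$. After an arbitrarily small perturbation, the maximal minors of $P_1$ and of $P_2$ are bases of the polynomials of degree at most $k$ and $l$, respectively. Indeed, this condition is Zariski open, and it holds for Kronecker blocks.

Fix $z_0\in\Omega\cap\R$. There are constant vectors $p,q$ over $\F$ with
\[
\det\begin{bmatrix}P_1(z)\\ q^\top\end{bmatrix}=(z-z_0)^k,
\qquad \det\begin{bmatrix}p&P_2(z)\end{bmatrix}=(z-z_0)^l .
\]
Replace the zero block by $\varepsilon(z-z_0)pq^\top$. A change of basis that takes $p$ to the first coordinate vector makes the pencil block triangular with square blocks, and shows that its determinant is $\varepsilon(z-z_0)^n$. For $\varepsilon\ne0$, the new pair has $n$ finite eigenvalues in $\Omega$, so it is $\Omega$-admissible.
\end{proof}

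A pair is \emph{normal} if $U_1EU_2$ and $U_1AU_2$ are diagonal for some unitary $U_1,U_2$. The following elementary formula is needed only for the real case and for the examples. Its proof uses the standard dimension count for doubly stochastic maps.

\begin{lemma}\label{lem:normal}
If $P$ is a normal pair over $\F$, then $d_s(P)=d_s^\F(P)=\sigma(P)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:sigma}, it suffices to show $d_s(P)\ge\sigma:=\sigma(P)$ when $\sigma>0$. Let $B=(E^*E+A^*A)^{-1/2}$ and $P_0=(E_0,A_0)=(EB,AB)$. Then $E_0^*E_0+A_0^*A_0=E_0E_0^*+A_0A_0^*=I$. If $\tilde P$ is singular, take $V,W$ as in~\eqref{eq:shrunk} for $\tilde PB$. Since $\|B\|=1/\sigma$,
\[
\sigma^{-2}\|P-\tilde P\|_F^2\ge\|(I-\Pi_W)P_0\Pi_V\|_F^2
\ge\|P_0\Pi_V\|_F^2-\|\Pi_WP_0\|_F^2=\dim V-\dim W\ge1 .\qedhere
\]
\end{proof}

\subsection{The Berger--Shaw theorem and volume sampling}

\begin{theorem}[\cite{BS}; see also {\cite[Chapter~IV]{Con}}]\label{thm:BS}
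Let $S$ be a bounded operator on a Hilbert space with $S^*S-SS^*\succeq0$. Suppose that, for some vector $h$, the vectors $g(S)h$ are dense, where $g$ runs over the rational functions with poles off the spectrum of $S$. Then $\pi\tr(S^*S-SS^*)$ is at most the area of the spectrum of $S$.
\end{theorem}

We use it in the following situation. Let $L\subset\C$ be compact, and let $\omega$ be a finite positive measure on $L$. Let $Z$ be multiplication by $z$ on $L^2(\omega)$, and let $\mathcal H$ be the closure in $L^2(\omega)$ of the rational functions with poles off $L$. Put $H=\Pi_{\mathcal H}Z(I-\Pi_{\mathcal H})$. The restriction $S=Z|_{\mathcal H}$ has spectrum in $L$, and $S^*S-SS^*=HH^*$ because $Z$ is normal. Theorem~\ref{thm:BS} with $h=1$ gives
\begin{equation}\label{eq:BS}
\|H\|_F^2\le\Area(L)/\pi .
\end{equation}

The second tool selects columns from a matrix that may be arbitrarily ill-conditioned. We denote by $X_\J$ the submatrix of $X$ with columns in $\J$. The first identity below is known; see~\cite{DM}.

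\begin{lemma}\label{lem:sample}
Let $X,Y\in\C^{n,m}$, $\rho\in\C^{1,m}$, $v\in\C^n$, and $M=I+XX^*$. Draw $\J\subseteq\{1,\dots,m\}$ with probability $\det(X_\J^*X_\J)/\det M$, where the empty determinant is $1$. Let $\Pi_\J=X_\J X_\J^+$. Then
\[
\Ex\|(I-\Pi_\J)v\|^2=v^*M^{-1}v,\qquad
\Ex\|(I-\Pi_\J)Y_\J X_\J^+\|_F^2\le\tr(M^{-1}YY^*),\qquad
\Ex\|\rho_\J X_\J^+\|^2\le\|\rho\|^2 .
\]
\end{lemma}
\begin{proof}
The probabilities sum to one, since $\det M=\det(I+X^*X)$ is the sum of the principal minors of $X^*X$. The Gram determinant of $[X_\J\ \ v]$ is $\det(X_\J^*X_\J)\|(I-\Pi_\J)v\|^2$. Its sum over $\J$ is $\det(M+vv^*)-\det M=v^*M^{-1}v\,\det M$. This proves the identity.

If $B$ has full column rank, differentiation with respect to $t\in\C$ gives
\begin{equation}\label{eq:levi}
\partial_t\partial_{\bar t}\log\det\big((B+tB')^*(B+tB')\big)\big|_{t=0}
=\|(I-BB^+)B'B^+\|_F^2 .
\end{equation}
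Similarly, a holomorphic vector function $\Phi$ satisfies
$\partial_t\partial_{\bar t}\log\|\Phi\|^2=\dist(\Phi',\C\Phi)^2/\|\Phi\|^2$ wherever $\Phi\ne0$.

Let $\Phi_\J(t)$ be the exterior product of the columns of $(X+tY)_\J$, and let $\Phi=\bigoplus_\J\Phi_\J$. At $t=0$,
\[
\dist(\Phi',\C\Phi)^2\ge\sum_{\J:\ \Phi_\J\ne0}\dist(\Phi_\J',\C\Phi_\J)^2 .
\]
Divide by $\|\Phi(0)\|^2=\det M$. By~\eqref{eq:levi} with $B=X_\J$, the right side becomes $\Ex\|(I-\Pi_\J)Y_\J X_\J^+\|_F^2$. By~\eqref{eq:levi} with $B=\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$ and $B'=\left[\begin{smallmatrix}0\\Y\end{smallmatrix}\right]$, the left side becomes
\[
\tr\big(Y^*M^{-1}Y(I+X^*X)^{-1}\big)\le\tr(M^{-1}YY^*).
\]
This proves the second claim. The third is the second, applied to $\left[\begin{smallmatrix}X\\0\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}0\\ \rho\end{smallmatrix}\right]$.
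\end{proof}

\section{An area bound for the distance to singularity}\label{sec:area}

In this section, we prove~\eqref{eq:main}. We start from a rational vector function that is almost a null vector of $zE-A$ at most points outside $G$. Contour integrals turn it into a family of approximate eigenvectors, whose total defect is controlled by~\eqref{eq:BS}. Lemma~\ref{lem:sample} then extracts subspaces that almost satisfy~\eqref{eq:shrunk}.

\begin{theorem}\label{thm:area}
There is an absolute constant $C$ with the following property. Let $E,A\in\C^{n,n}$ satisfy $\|E\|,\|A\|\le1$, and let $G=\{z\in\C:|z|\le2n,\ \smin(zE-A)>n^{-7}\}$. Then
\[
d_s(E,A)\le\sqrt{\Area(G)/\pi}+Cn^{-1/2}.
\]
\end{theorem}
\begin{proof}
By~\eqref{eq:sigma}, $d_s(E,A)\le\sqrt2$. We may therefore assume that $n\ge2$, that $\Area(G)\le2\pi$, and that $(E,A)$ is regular. The function $s(z)=\smin(zE-A)$ is $1$-Lipschitz.

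\medskip\noindent\emph{Step 1: a circle on which $s$ is small.}
There is $r\in[n,2n]$ such that the circle $\T=\{|z|=r\}$ meets $G$ in a set of length at most $2\pi/n$. Each point of this set is within $2\pi/n$ of a point of $\T\setminus G$, so $s\le n^{-7}+2\pi/n$ on it. With $D=\{|z|\le r\}$, we obtain
\begin{equation}\label{eq:s}
\int_\T s\,|dz|\le Cn^{-2},\qquad \int_{D\setminus G}s\,d\!\Area\le Cn^{-5}.
\end{equation}

\medskip\noindent\emph{Step 2: a rational approximate null vector.}
Let the column $b$ and the row $\ell$ have independent standard complex Gaussian entries. Put
\[
u(z)=(zE-A)^{-1}b,\qquad f=\ell u,\qquad \phi=1/f,\qquad x=\phi u .
\]
Then $f$ is a rational function of degree at most $n$, and
\begin{equation}\label{eq:x}
(zE-A)x(z)=\phi(z)b,\qquad \ell x(z)=1 .
\end{equation}
Almost surely, $f\not\equiv0$, and each pole of $u$ is a pole of $f$ of the same order. In that case $u$ is holomorphic wherever $f$ is finite, and every pole of $x$ in $\C$ is a zero of $f$.

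A standard complex Gaussian variable $\xi$ has $\Ex|\xi|^{-1}=\sqrt\pi$. Fix a point $z$ that is not an eigenvalue. Conditioning on $b$ gives $\Ex\|x(z)\|=\sqrt\pi$ and $\Ex|\phi(z)|=\sqrt\pi\,\Ex\|u(z)\|^{-1}$. Moreover $\|u(z)\|\ge|\xi|/s(z)$, where $\xi$ is the component of $b$ along a singular vector. Hence $\Ex|\phi(z)|\le\pi s(z)$. By~\eqref{eq:s} and Markov's inequality, we can fix $b$ and $\ell$ that have the almost sure properties above and satisfy
\begin{equation}\label{eq:bounds}
\begin{gathered}
\|b\|,\|\ell\|\le C\sqrt n,\qquad \int_\T\|x\|\,|dz|\le Cn,\\
\int_\T|\phi|\,|dz|\le Cn^{-2},\qquad \int_{D\setminus G}|\phi|\,d\!\Area\le Cn^{-5}.
\end{gathered}
\end{equation}
In particular, $f$ has no zero on $\T$. Define
\[
x_0=\frac1{2\pi i}\oint_\T x(z)\frac{dz}z,\qquad v=\frac1{2\pi i}\oint_\T x(z)\,dz .
\]
Integrating~\eqref{eq:x} against $dz/z$ and $dz/z^2$, and using~\eqref{eq:bounds}, we get
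\begin{equation}\label{eq:x0}
\ell x_0=1,\qquad \|Ax_0-Ev\|\le Cn^{-5/2},\qquad \|Ex_0\|\le Cn^{-1}.
\end{equation}

\medskip\noindent\emph{Step 3: a contour around the poles.}
Since $f$ has degree at most $n$, the integral of $|f'|^2$ over $\{|f|\le2n^4\}$ is at most $4\pi n^9$. The coarea formula and the Cauchy--Schwarz inequality give
\[
\int_{n^4}^{2n^4}\operatorname{length}\big(D\cap\{|f|=t\}\big)\,dt
\le\int_{D\cap\{|f|\le2n^4\}}|f'|\,d\!\Area\le Cn^{11/2}.
\]
Choose $t\in[n^4,2n^4]$ for which this length is at most $Cn^{3/2}$, and which is a regular value of $|f|$ and of its restriction to $\T$. Let $L=D\cap\{|f|\le t\}$. Its positively oriented boundary $\Gamma$ is piecewise smooth and lies in $\T\cup\{|f|=t\}$. Let $\omega$ be the measure $|\phi|\,|dz|/(2\pi)$ on $\Gamma$. We have $|\phi|=1/t$ on the level curve and $|\phi|\ge1/t$ on $L$. Thus~\eqref{eq:bounds} yields
\begin{equation}\label{eq:L}
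\omega(\Gamma)\le Cn^{-2},\qquad \Area(L)\le\Area(G)+Cn^{-1}.
\end{equation}
All poles of $x$ in $D$ are interior points of $L$, so $v=\frac1{2\pi i}\oint_\Gamma x\,dz$. If $L$ is empty, then $v=0$, and the rest of the proof applies with $m=0$.

\medskip\noindent\emph{Step 4: approximate eigenvectors.}
Let $Z$, $\mathcal H$ and $H$ be as in~\eqref{eq:BS}, for this $L$ and $\omega$. For $g\in L^2(\omega)$, define
\[
\X g=\frac1{2\pi i}\oint_\Gamma x\,(\Pi_{\mathcal H}g)\,dz\in\C^n,\qquad
\varrho g=\frac1{2\pi i}\oint_\Gamma \phi\,(\Pi_{\mathcal H}g)\,dz\in\C .
\]
The operator $\X$ is bounded, because $x=\phi u$ and $u$ is bounded on $\Gamma$. We have $\|\varrho\|^2\le\omega(\Gamma)$ and $\X1=v$. By Cauchy's theorem, $\oint_\Gamma g\,dz=0$ for rational $g$ with poles off $L$. Since $\ell x=1$, this gives $\ell\X=0$.

The space $\mathcal H$ is invariant under $Z$, so~\eqref{eq:x} implies $A\X=E\X Z\Pi_{\mathcal H}-b\varrho$. With $\mathcal Y=-\X H$, this reads
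\[
A\X=E\X Z+E\mathcal Y-b\varrho,\qquad \ell\X=\ell\mathcal Y=0 .
\]
Write $\X g=\int X(\lambda)g(\lambda)\,d\omega(\lambda)$, and let $Y(\lambda)$ and $\rho(\lambda)$ be the corresponding kernels of $\mathcal Y$ and $\varrho$. For $\omega$-almost all $\lambda$,
\[
AX(\lambda)=\lambda EX(\lambda)+EY(\lambda)-b\rho(\lambda),\qquad \ell X(\lambda)=\ell Y(\lambda)=0 .
\]

The integrals of finitely many integrable functions can be reproduced by a finite quadrature rule with positive weights and with nodes in a given set of full measure. This is the Richter--Tchakaloff theorem~\cite{BT}. Apply it to the entries of $X(\lambda)X(\lambda)^*$ and $Y(\lambda)Y(\lambda)^*$, and to $|\rho(\lambda)|^2$. Let $\lambda_1,\dots,\lambda_m$ be the nodes and $w_1,\dots,w_m$ the weights. Form matrices $X,Y,\rho$ with columns $\sqrt{w_j}X(\lambda_j)$, $\sqrt{w_j}Y(\lambda_j)$, $\sqrt{w_j}\rho(\lambda_j)$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Then
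\begin{equation}\label{eq:finite}
AX=EX\Lambda+EY-b\rho,\qquad \ell X=\ell Y=0,
\end{equation}
and $XX^*=\X\X^*$, $YY^*=\mathcal Y\mathcal Y^*$, $\|\rho\|=\|\varrho\|$.

\medskip\noindent\emph{Step 5: selection of a subspace.}
Let $\Theta$ be the orthogonal projection onto $x_0^\perp$. Apply Lemma~\ref{lem:sample} to $\Theta X$, $\Theta Y$, $\rho$ and $\Theta v$. For the random set $\J$, let $V$ be the span of $x_0$ and the columns of $X_\J$. Then $I-\Pi_V=(I-\Pi_\J)\Theta$. Here $M=I+\Theta\X\X^*\Theta$, so $\|M^{-1/2}\Theta\X\|\le1$. Since $\mathcal Y=-\X H$ and $v=\X1$, the lemma and~\eqref{eq:BS} give
\begin{equation}\label{eq:exp}
\begin{gathered}
\Ex\|(I-\Pi_V)Y_\J(\Theta X_\J)^+\|_F^2\le\|H\|_F^2\le\Area(L)/\pi,\\
\Ex\|(I-\Pi_V)v\|^2\le\omega(\Gamma),\qquad
\Ex\|\rho_\J(\Theta X_\J)^+\|^2\le\omega(\Gamma).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 6: the singular pair.}
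Let $E_1=E-Ex_0\ell$. By~\eqref{eq:bounds} and~\eqref{eq:x0}, we have $E_1x_0=0$ and $\|E-E_1\|_F\le Cn^{-1/2}$. Also, $E_1$ agrees with $E$ on $\ker\ell$, which contains $v$ and the columns of $X$ and $Y$. Put $W=E_1V$, so that $\dim W<\dim V$, and put
\[
\Delta=(I-\Pi_W)A\Pi_V .
\]
By~\eqref{eq:shrunk}, the pair $(E_1,A-\Delta)$ is singular. It remains to estimate $\Delta$.

The matrix $\Theta X_\J$ has full column rank almost surely. If $y=X_\J a+\beta x_0$, then $a=(\Theta X_\J)^+y$ and $\beta=\ell y$. Therefore
\[
\Pi_V=X_\J(\Theta X_\J)^++x_0\ell\,\Pi_V .
\]
By the choice of $W$, we have $(I-\Pi_W)E_1=(I-\Pi_W)E_1(I-\Pi_V)$. Since $\Lambda$ is diagonal, \eqref{eq:finite} and~\eqref{eq:x0} give
\begin{align*}
(I-\Pi_W)AX_\J&=(I-\Pi_W)\big(E_1(I-\Pi_V)Y_\J-b\rho_\J\big),\\
\|(I-\Pi_W)Ax_0\|&\le\|E_1\|\,\|(I-\Pi_V)v\|+Cn^{-5/2}.
\end{align*}
Combining these relations with~\eqref{eq:exp}, we obtain
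\[
\Ex\|\Delta\|_F\le\|E_1\|\sqrt{\Area(L)/\pi}
+\big(\|b\|+\|\ell\|\,\|E_1\|\big)\sqrt{\omega(\Gamma)}+C\|\ell\|n^{-5/2}.
\]
Recall that $\|E_1\|\le1+Cn^{-1/2}$ and $\Area(G)\le2\pi$. By~\eqref{eq:bounds} and~\eqref{eq:L}, the right side is at most $\sqrt{\Area(G)/\pi}+Cn^{-1/2}$. Some $\J$ does at least as well as the mean, and $d_s(E,A)\le\|E-E_1\|_F+\|\Delta\|_F$.
\end{proof}

\begin{remark}
The constant $\pi$ cannot be increased. Take $(E,A)=(N_n,aI)$ with $0<a\le1$. Both matrices of a singular pair are singular, so $d_s\ge a$. The inverse of $zN_n-aI$ has an entry of modulus $|z|^{n-1}/a^n$. Hence $G$ lies in the disk of radius $a(an^7)^{1/(n-1)}$, and $\limsup\Area(G)\le\pi a^2$.
\end{remark}

\section{$\Omega$-admissible pairs and their relationship with singular pairs}\label{sec:adm}

We now consider sequences $P_n=(E_n,A_n)$ of regular pairs of size $n\to\infty$. To treat $\infty$ like any other point, we set $P[z]=(zE-A)/\sqrt{1+|z|^2}$ and $P[\infty]=E$. The chordal distance on $\hat\C$ is denoted by $\chi$, and the potential of a probability measure $\mu$ on $\hat\C$ is
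\[
p_\mu(z)=\int\log\chi(z,\lambda)\,d\mu(\lambda).
\]
Let $\mu_n$ be the probability measure that gives mass $1/n$ to each eigenvalue of $P_n$. We make two assumptions.
\begin{itemize}
\item[(A)] The norms $\|E_n\|$ and $\|A_n\|$ are bounded. There is a closed set $\Sigma\subset\hat\C$ of zero area such that $\liminf_n\smin(P_n[z])>0$ for each $z\notin\Sigma$.
\item[(B)] Let $\Omega^*$ be the union of $\Sigma\cap\{\infty\}$ and the closure of $\Omega$ in $\hat\C$. For every weak limit point $\mu$ of $(\mu_n)$ and every probability measure $\nu$ on $\Omega^*$, the function $p_\nu-p_\mu$ is nonconstant on each component of $\hat\C\setminus\Sigma$.
\end{itemize}
Assumption (A) places no restriction on how fast the resolvents grow near $\Sigma$. Assumption (B) says that no distribution of eigenvalues in $\Omega^*$ reproduces the potential of $\mu$, up to a constant, on a whole component. Corollary~\ref{cor:conn} gives a simple sufficient condition for it.

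\begin{theorem}\label{thm:near}
Assume {\rm(A)} and {\rm(B)}.
\begin{enumerate}
\item Let $\tilde P_n$ be real or complex $\Omega$-admissible pairs with bounded spectral norms and with $\|P_n-\tilde P_n\|_F^2=o(n/\log n)$. Then $d_s(\tilde P_n)\to0$.
\item We have $0\le d_s(P_n)-d_\Omega(P_n)\to0$.
\item If the $P_n$ are real, then $d_s(P_n)-o(1)\le d^\R_\Omega(P_n)\le d_s^\R(P_n)$. If they are also normal, then $\sigma(P_n)-d^\R_\Omega(P_n)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first record an estimate for determinants. Let $K$ be a square matrix, and let $\theta=\min\{1,\smin(I+K)\}$. Then
\begin{equation}\label{eq:det2}
-4\|K\|_F^2\log(e/\theta)\le\log|\det(I+K)|-\Re\tr K\le\tfrac12\|K\|_F^2 .
\end{equation}
Indeed, the middle term is the sum of $\log|1+\kappa|-\Re\kappa$ over the eigenvalues $\kappa$ of $K$, and $\sum|\kappa|^2\le\|K\|_F^2$. Each summand is at most $|\kappa|^2/2$. It is at least $-|\kappa|^2$ if $|\kappa|\le1/2$, and at least $\log\theta-|\kappa|\ge-4|\kappa|^2\log(e/\theta)$ otherwise.

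To prove part~1, it suffices to find, in every subsequence, a further subsequence along which $d_s(\tilde P_n)\to0$. Let $\delta_n=\|P_n-\tilde P_n\|_F$, and let $\nu_n$ be the eigenvalue distribution of $\tilde P_n$. Factoring the determinants gives real constants $c_n$ with
\[
h_n(z):=\frac1n\log\left|\frac{\det\tilde P_n[z]}{\det P_n[z]}\right|=p_{\nu_n}(z)-p_{\mu_n}(z)+c_n .
\]
We may assume that $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, and that $c_n\to c_\infty\in[-\infty,\infty]$.

The measure $\nu$ is carried by $\Omega^*$. This is clear if $\infty\in\Sigma$. Otherwise $\smin(E_n)\ge c$ for large $n$. As $\tilde P_n$ is impulse-free, it then has only $\dim\ker\tilde E_n\le\delta_n^2/c^2=o(n)$ infinite eigenvalues.

Let $F\subset\hat\C\setminus\Sigma$ be compact. The functions $\smin(P_n[z])$ are equicontinuous. By (A), they are bounded below on a neighborhood of $F$ for large $n$. On this neighborhood,
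\[
K_n(z)=P_n[z]^{-1}\tilde P_n[z]-I
\]
is holomorphic, and $\|K_n\|_F\le C\delta_n$, where $C$ depends on $F$. The function $g_n=h_n-\frac1n\Re\tr K_n$ is subharmonic there, and $|g_n-h_n|\le C\delta_n/\sqrt n\to0$. By~\eqref{eq:det2}, $h_n\le o(1)$ uniformly on $F$. It also follows that $\mu$ is carried by $\Sigma$, and that $p_{\mu_n}\to p_\mu$ uniformly on $F$.

We claim that there is $\alpha=\alpha(F)>0$ such that
\begin{equation}\label{eq:alpha}
g_n\le-\alpha\quad\text{on }F\text{ for large }n.
\end{equation}
If $c_\infty=-\infty$, this holds because $p_{\nu_n}\le0$. Suppose that $c_\infty>-\infty$. Weak convergence of the measures implies convergence of their potentials in $L^1(\hat\C)$. The bound $h_n\le o(1)$ then shows that $c_\infty$ is finite and that $h:=p_\nu-p_\mu+c_\infty\le0$ almost everywhere off $\Sigma$. As $h$ is subharmonic off $\Sigma$, the inequality holds everywhere off $\Sigma$. By (B) and the maximum principle, it is strict. Finally, $\log\chi$ is upper semicontinuous, so $\limsup p_{\nu_n}(z_n)\le p_\nu(z)$ whenever $z_n\to z$. Hence $\limsup\max_Fh_n\le\max_Fh<0$, which proves~\eqref{eq:alpha}.

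Let $\theta_n=\min\{1,\smin(I+K_n)\}$. By~\eqref{eq:det2} and~\eqref{eq:alpha}, we have $\log(e/\theta_n)\ge cn/\delta_n^2$ on $F$. Since $\delta_n^2=o(n/\log n)$,
\begin{equation}\label{eq:tiny}
\smin(\tilde P_n[z])\le C\theta_n(z)\le n^{-9}\quad\text{on }F\text{ for large }n.
\end{equation}

Mixing the two matrices of a pair by a $2\times2$ unitary matrix rotates the sphere and preserves $d_s$. We apply a fixed rotation after which $\infty\notin\Sigma$. We then divide $\tilde P_n$ by a fixed constant $C_0\ge1$, so that both of its matrices have norm at most one. Given $\varepsilon>0$, let $U$ be a bounded open neighborhood of $\Sigma$ of area less than $\varepsilon$, and take $F=\hat\C\setminus U$. By~\eqref{eq:tiny}, the set $G$ of Theorem~\ref{thm:area} lies in $U$ for large $n$. For the original pairs this gives $\limsup d_s(\tilde P_n)\le C_0\sqrt{\varepsilon/\pi}$, and part~1 follows.

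For part~2, Lemma~\ref{lem:closure} and~\eqref{eq:sigma} give $d_\Omega(P_n)\le d_s(P_n)\le C$. Choose admissible $\tilde P_n$ with $\|P_n-\tilde P_n\|_F\le d_\Omega(P_n)+1/n$. Part~1 applies to these pairs, and
\begin{equation}\label{eq:triangle}
d_s(P_n)\le d_\Omega(P_n)+1/n+d_s(\tilde P_n).
\end{equation}
Part~3 follows from $d_\Omega\le d_\Omega^\R$ and Lemmas~\ref{lem:closure} and~\ref{lem:normal}.
\end{proof}

Part~1 describes a large gap. Under (A) and (B), the optimal squared error is bounded. If the approximations must have bounded spectral norms and keep a fixed distance from the singular pairs, their squared error is at least $cn/\log n$ for large $n$.

\begin{corollary}\label{cor:conn}
Assume {\rm(A)}, with $\hat\C\setminus\Sigma$ connected. Suppose that, for some $c>0$, at least $cn$ eigenvalues of $P_n$ have chordal distance at least $c$ from $\Omega\cup\{\infty\}$. Then {\rm(B)} holds, and hence so do the conclusions of Theorem~\ref{thm:near}.
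\end{corollary}
\begin{proof}
If $p_\nu-p_\mu$ is constant on $\hat\C\setminus\Sigma$, then it is constant almost everywhere. Taking the distributional Laplacian gives $\nu=\mu$. This is impossible, because $\nu(\Omega^*)=1$ and $\mu(\Omega^*)\le1-c$.
\end{proof}

\begin{remark}
By the triangle inequality, parts~1 and~2 of Theorem~\ref{thm:near} also hold for every sequence at bounded Frobenius distance from one that satisfies (A) and (B). For banded Toeplitz pairs with fixed symbols, it is thus enough to check the assumptions for the corresponding circulant pairs.
\end{remark}

A bound on the growth of the resolvent leads to a rate of convergence.

\begin{theorem}\label{thm:rate}
Let $E_n^{-1}A_n=B_n\Lambda_nB_n^{-1}$, where $\Lambda_n$ is diagonal with entries on a fixed compact line segment $\Sigma\subset\C$. Suppose that $E_n^{\pm1}$ and $B_n^{\pm1}$ have bounded norms, and that, for some $c>0$, at least $cn$ eigenvalues have distance at least $c$ from $\Omega$. If $\tilde P_n$ is $\Omega$-admissible and $\|P_n-\tilde P_n\|_F$ is bounded, then $d_s(\tilde P_n)=O((\log n/n)^{1/6})$. Consequently,
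\[
0\le d_s(P_n)-d_\Omega(P_n)=O\big((\log n/n)^{1/6}\big).
\]
\end{theorem}
\begin{proof}
Corollary~\ref{cor:conn} applies. We keep the notation of the proof of Theorem~\ref{thm:near}, and again it suffices to argue along subsequences. We have~\eqref{eq:alpha} and~\eqref{eq:tiny} on $F=\{z:\dist(z,\Sigma)\ge1\}\cup\{\infty\}$.

Let $0<\gamma<1/2$. Where $\dist(z,\Sigma)\ge\gamma$, we have $\|K_n(z)\|_F\le C/\gamma$, and so $ng_n\le C\gamma^{-2}$. Consider a point $z$ with $2\gamma\le\dist(z,\Sigma)\le1$. Let $z_0$ be the nearest point of $\Sigma$, and let $z_1$ be the point at distance $2+\gamma$ from $z_0$ on the ray from $z_0$ through $z$. By convexity, $\dist(z_1,\Sigma)=2+\gamma$. The circle of radius $2$ about $z_1$ therefore has distance at least $\gamma$ from $\Sigma$, and the circle of radius $1$ lies in $F$. Since $1<|z-z_1|\le2-\gamma$, the maximum principle on this annulus gives
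\[
ng_n(z)\le C\gamma^{-2}-\alpha n\log_2\frac2{|z-z_1|}\le C\gamma^{-2}-\frac{\alpha n\gamma}2 .
\]
By~\eqref{eq:det2}, $\log(e/\theta_n(z))\ge cn\gamma^3-C$.

Take $\gamma^3=C_1\log n/n$ with $C_1$ large. Then $\smin(\tilde P_n[z])\le n^{-9}$ outside the $2\gamma$-neighborhood of $\Sigma$, whose area is $O(\gamma)$. After scaling by a constant, Theorem~\ref{thm:area} gives $d_s(\tilde P_n)=O(\sqrt\gamma)$. The last claim follows from~\eqref{eq:triangle}.
\end{proof}

In the notation $(TQ,(J-R)Q)$ of~\cite{AGS}, suppose that $T\succ0$ and that $T^{\pm1},Q^{\pm1},J,R$ have bounded norms. The diagonalizability assumption of Theorem~\ref{thm:rate} then holds if $J=0$, and also if $R$ is a fixed real multiple of $T$. In both cases $T^{-1/2}(J-R)T^{-1/2}$ is a normal matrix with eigenvalues on a segment. The pair itself need not be normal.

\section{Examples}\label{sec:ex}

\begin{example}[Grcar pairs]\label{ex:grcar}
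The Grcar pair of order one is $P_n=(I,I+N_n-N_n^\top)$. It is normal, with eigenvalues $1+2i\cos(j\pi/(n+1))$ for $j=1,\dots,n$, and $\|P_n\|_F^2=4n-2$. For even $n$, Lemma~\ref{lem:normal} gives
\[
d_s(P_n)^2=d_s^\R(P_n)^2=2+4\sin^2\frac{\pi}{2n+2},
\]
and for odd $n$ the value is $2$. By Corollary~\ref{cor:conn}, $d^\R_\Omega(P_n)\to\sqrt2$ for every nonempty LMI region whose closure does not contain the segment $[1-2i,1+2i]$. This includes the left half-plane and the unit disk.

Table~\ref{tab} compares the formula with the errors reported in~\cite{AGS}. Three of the Riemannian values coincide with it, and by Lemma~\ref{lem:closure} the other nine values are not optimal. Our lower bounds are asymptotic, so they do not certify optimality at these sizes.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c||c||c|c||c|c|}
\hline
 & & \multicolumn{2}{c||}{Riemannian~\cite{NN}} & \multicolumn{2}{c|}{DH~\cite{AGS}}\\
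$n$ & $d_s(P_n)/\|P_n\|_F$ & Hurwitz & Schur & Hurwitz & Schur\\ \hline
10 & 23.40 & 23.40 & 23.40 & 31.53 & 27.06\\
20 & 16.10 & 22.77 & 16.10 & 30.87 & 27.75\\
30 & 13.05 & 18.46 & 18.46 & 30.64 & 27.97\\ \hline
\end{tabular}
\caption{Relative errors in percent for the Grcar pairs of order one. The last four columns are taken from~\cite[Tables~2 and~3]{AGS}.}\label{tab}
\end{table}

\begin{example}[The assumptions on $\Sigma$ are needed]
Let $P_n=(I,2S_n)$, so that $d_s(P_n)=\sqrt5$, and let $\Omega$ be the unit disk. All eigenvalues have modulus $2$. The pair $(I,2N_n)$ is $\Omega$-admissible, lies at distance $2$ from $P_n$, and has distance $1$ from the singular pairs. So parts~1 and~2 of Theorem~\ref{thm:near} fail for this sequence. The resolvents are bounded off the circle $|z|=2$, which has zero area, and off the disk $|z|\le2$, which has connected complement. Neither condition can therefore be dropped from Corollary~\ref{cor:conn}.
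\end{example}

\begin{example}[Impulse-freeness matters]
Keep $P_n=(I,2S_n)$, with $\Sigma=\{|z|=2\}$, and let $\Omega=\{|z-1|<1/2\}$. Then (B) holds. Inside the circle, $p_\nu-p_\mu$ is not harmonic. Outside, it equals a constant minus $\Re(z^{-1}\int\lambda\,d\nu)+O(|z|^{-2})$, and $\Re\int\lambda\,d\nu\ge1/2$. Hence $d^\R_\Omega(P_n)\to\sqrt5$. In contrast, replacing one diagonal entry of $E=I$ by zero costs only $1$, and gives a regular pair without finite eigenvalues. That pair is $\Omega$-stable in the sense of~\cite{AGS}, but it is not impulse-free.
\end{example}

\begin{example}[The convergence can be slow]\label{ex:slow}
Let $P_n=(S_n,I+S_n^2)$, and let $\Omega$ be the open left half-plane. Theorem~\ref{thm:rate} applies with $\Sigma=[-2,2]$. Put $a=1-n^{-1/2}$ and
\[
\tilde P_n=(N_n-2^{-n}I,\ I+aN_n^2).
\]
All eigenvalues of $\tilde P_n$ equal $-2^n$, and $\|P_n-\tilde P_n\|_F$ is bounded. However, $d_s(\tilde P_n)\ge\smin(I+aN_n^2)\ge n^{-1/2}$.

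For real $z$ with $|z|\le2\sqrt a$, we have $I-zN_n+aN_n^2=(I-wN_n)(I-\bar wN_n)$ with $|w|=\sqrt a$. Thus $\smin(z\tilde E_n-\tilde A_n)\ge1/(4n)-2^{1-n}$ on this whole segment. The set $G$ therefore need not be empty or have small diameter in our application. This is why we need a bound in terms of its area.
\end{example}

\section{Conclusion}

We have bounded the complex distance to singularity of a pair with $\|E\|,\|A\|\le1$ in terms of the area missed by its pseudospectrum, with the sharp constant. Under assumptions (A) and (B), it follows that nearly optimal $\Omega$-admissible approximations are asymptotically singular, and that the optimal error over $\C$ does not depend on $\Omega$ up to $o(1)$. For such data, a formulation that is meant to produce a robustly regular system needs an explicit lower bound on the distance to singularity.

Two questions remain open. The singular pair constructed in Theorem~\ref{thm:area} is complex even for real data, and we have not proved that $d_s^\R-d_\Omega^\R\to0$ for general nonnormal real pairs. Also, the best exponent in the bound for $d_s(\tilde P_n)$ in Theorem~\ref{thm:rate} is unknown. By Example~\ref{ex:slow}, it lies between $1/6$ and $1/2$.

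\end{document}
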